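# Hard-Thresholding for Distributed One-Bit Compressed Sensing with a Single Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in $\mathbb R^n$ with a common support of size $s$ can be uniformly approximated from $O(s)$ one-bit measurements each, provided that $\ln(en/s)$ of them are measured by independent Gaussian matrices. We ask whether diversity of the signals can replace independence of the matrices. If one Gaussian matrix measures all signals and the ensemble has stable rank at least $\ln(en/s)$, we show that hard-thresholding needs exactly of the order of $s\sqrt{\ln(en/s)}$ measurements per signal. The extra factor is caused by quantization, and it disappears if a few leading singular values of the sign matrix are deleted first. This trimmed step uniformly approximates all ensembles of stable rank $r$ from $O(s+s\ln(en/s)/r)$ measurements per signal, which is optimal among all matrices and decoders.

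## 1 Introduction

Compressed sensing recovers every $s$-sparse $x\in\mathbb R^n$ from $m$ linear measurements $Ax$ once $m$ is a large enough multiple of
$$D:=s\ln(en/s),$$
see [2]. The one-bit model of [3] retains only $\operatorname{sign}(Ax)$. For Gaussian $A$, the same order of measurements still allows one to approximate the direction of $x$ by a single hard-thresholding step [4]. Iterative hard-thresholding attains the uniform error $O(\sqrt{D/m})$ [5], and its binary variant attains $s/m$ up to logarithms [6, 7].

Distributed compressed sensing [8] considers $L$ signals with a common support, arranged as the columns of a matrix $X$. Maly and Palzer [1] studied its one-bit version with an independent Gaussian matrix for each signal. They proved that one hard-thresholding step has uniform relative error $O(\sqrt\delta)$ if $m\gtrsim\delta^{-2}(s+D/L)$. For $L\ge\ln(en/s)$ this is $O(s)$ measurements per signal.

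They set aside the other standard model, multiple measurement vectors (MMV), in which all signals share one matrix. There the signals may coincide, so nothing is gained in the worst case. However, a shared matrix is what one has when a single device records several signals, and these signals are usually far from identical. This suggests the question treated here.

*Does the guarantee of [1] survive if the matrices are identical but the signals are diverse?*

Without quantization, diversity is known to help. Random coefficients improve the average performance [9, 10]. Ensembles of rank $s$ are recovered from $s+1$ measurements by subspace methods [11, 12]. Blanchard and Davies [13] recover a fixed generic ensemble of rank $r$ from $O(s+s\ln(n)/r)$ Gaussian measurements. For fixed $X$, the concentration of $\|AX\|_F$ is governed by the spectrum of $X^TX$ [14].

The rank-aware methods use that the columns of $AX$ lie in the span of $s$ columns of $A$, and taking signs destroys this. Rank itself is of no use either, since an arbitrarily small perturbation gives an ensemble full rank and typically changes no sign. Algorithms for one-bit MMV have been proposed (e.g. [15]), but we know of no uniform guarantee with $m\ll D$.

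### 1.1 Contribution

We measure diversity by the stable rank $r=\|X\|_F^2/\|X\|^2$ and answer the question in two parts.

First, the optimal number of measurements per signal is of order $m_*=s+D/r$. This is the bound of [1] with $r$ in place of $L$. It is attained by deleting the $\lfloor D/m\rfloor$ largest singular values of the sign matrix before thresholding. This decoder need not know $r$, and it tolerates adversarial bit flips.

Second, the decoder of [1] itself needs of the order of $\sqrt{Dm_*}$ measurements, no more and no fewer. It can fail below this number even for orthonormal signals.

For a small constant error and $\Lambda:=\ln(en/s)\le s/2$, the picture is as follows.

| Matrices | Ensembles | Decoder | Order of $m$ |
|---|---|---|---|
| independent | $L\ge\Lambda$ | plain thresholding [1] | $s$ |
| identical | arbitrary | best possible | $s\Lambda$ |
| identical | $r\ge\Lambda$ | plain thresholding | $s\sqrt\Lambda$ |
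| identical | $r\ge\Lambda$ | trimmed thresholding | $s$ |

The upper bounds extend to any assignment of signals to independent matrices. In the setting of [1], they improve the error from $\sqrt\delta$ to $\delta$.

No restricted isometry property is available for $m\ll D$, so the argument of [1, 4] does not apply. We use instead the Kadison–Singer theorem of Marcus, Spielman and Srivastava [17], a Gaussian Brascamp–Lieb inequality [18], and chaining with truncation in the manner of Ossiander [19]. Removing dominant eigenvectors is a familiar device against interference in array processing [16]. Here the interference is produced by the quantizer.

### 1.2 Outline

Section 2 describes the model and the two decoders. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. For a matrix $Z$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, let $\|Z\|=\sigma_1$, let $\|Z\|_F$ be the Frobenius norm, and let
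$$\|Z\|_{(k)}=(\sigma_1^2+\dots+\sigma_k^2)^{1/2}=\max_{\Pi}\|\Pi Z\|_F=\max_M\langle M,Z\rangle .$$
Here $\Pi$ ranges over orthogonal projections of rank at most $k$, and $M$ over matrices of rank at most $k$ with $\|M\|_F=1$.

For $U\subset[n]$, the matrix $A_U$ consists of the columns of $A$ in $U$, and $X_U$ of the rows of $X$ in $U$. Scalar functions act entrywise, and $\operatorname{sign}(0)=1$. The all-ones vector is $\mathbf 1$. A *Gaussian matrix* has iid $\mathcal N(0,1)$ entries. For $g\sim\mathcal N(0,1)$ we put
$$\phi(t)=\mathsf E\operatorname{sign}(t+g).$$
This function is odd, increasing and 1-Lipschitz, and $\phi(g)$ is uniform on $(-1,1)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants.

## 2 Problem Setup

Let $1\le s\le n$. Except in Theorem 6, we assume $m\ge s$. Since signs carry no information on scale, we work with
$$\mathcal S_{s,L}=\{X=(x_1,\dots,x_L)\in\mathbb R^{n\times L}: X\text{ has at most }s\text{ non-zero rows},\ \|x_l\|_2=1\text{ for all }l\}.$$
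For $X\in\mathcal S_{s,L}$ and $r\ge1$ we define
$$r(X)=\frac{L}{\|X\|^2}\in[1,\min\{s,L\}],\qquad m_*(r)=s+\frac Dr .$$
A single matrix $A\in\mathbb R^{m\times n}$ produces the measurements
$$Y=\operatorname{sign}(AX).$$

Let $\mathbb H_s$ keep the $s$ rows of largest Euclidean norm and set the others to zero. Let $\mathbb T_k$ delete the $k$ leading terms of a singular value decomposition. Ties are broken arbitrarily. With $\theta=\sqrt{\pi/2}/m$ and $k=\lfloor D/m\rfloor$, we compare
$$\hat X_{\rm plain}=\mathbb H_s(\theta A^TY)\qquad\text{and}\qquad \hat X_{\rm trim}=\mathbb H_s\big(\theta A^T\,\mathbb T_k(Y)\big).\tag{1}$$
The first is the decoder of [1] with all matrices equal. The two coincide for $m>D$.

## 3 Main Results

The following property takes the place of the restricted isometry property. In it, $C_0$ is a sufficiently large absolute constant.

**Definition 1 (Regularity).** A matrix $A\in\mathbb R^{m\times d}$ is *$h$-regular* if there is a matrix $A_0$ with
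$$\|A_0\|^2\le C_0m,\qquad \|A-A_0\|_F^2\le C_0h\tag{2}$$
such that, for all $L,j\ge1$ and all $X\in\mathbb R^{d\times L}$ with unit columns, $Y=\operatorname{sign}(AX)$ satisfies
$$m\,\|\theta A_0^TY-X\|_F^2\le C_0\big(dL+h\|X\|^2\big),\tag{3}$$
$$\|Y\|_{(j)}^2\le C_0\big(dL+(mj+h)\|X\|^2\big).\tag{4}$$

**Lemma 2.** If $d\le2m$ and $h\ge d$, then an $m\times d$ Gaussian matrix is $h$-regular with probability at least $1-e^{-h}$.

**Remark 3.** The parameter $h$ may be far larger than $m$. We will take $h=3D$ to pay for a union bound over supports. In (3) and (4), this cost is multiplied by $\|X\|^2=L/r(X)$ rather than by $L$.

Our main theorem shows that the stable rank can replace the number of independent matrices.

**Theorem 4 (Trimmed thresholding).** Let $A$ be Gaussian. With probability at least $1-e^{-D}$, we have for all $L$ and all $X\in\mathcal S_{s,L}$
$$\frac{\|X-\hat X_{\rm trim}\|_F}{\sqrt L}\lesssim\sqrt{\frac{m_*(r(X))}{m}} .\tag{5}$$
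On the same event, if any $\beta mL$ entries of $Y$ are flipped before decoding, then (5) holds with $\sqrt\beta$ added on the right.

The next theorem determines the cost of omitting the trimming.

**Theorem 5 (Plain thresholding).** Let $A$ be Gaussian.

(a) With probability at least $1-e^{-D}$, we have for all $L$ and all $X\in\mathcal S_{s,L}$
$$\frac{\|X-\hat X_{\rm plain}\|_F}{\sqrt L}\lesssim\sqrt{\frac{m_*(r(X))}{m}}+\frac{\sqrt{D\,m_*(r(X))}}{m}.\tag{6}$$

(b) Let $1\le r\le s/2$ be an integer and let $s\le m\le c\sqrt{D\,m_*(r)}$. With probability at least $1-Ce^{-cs}$ there is an ensemble $X\in\mathcal S_{s,L}$ with $L\ge r$ orthonormal columns for which the set $\hat T$ of rows selected by plain thresholding satisfies
$$\|X_{\hat T}\|_F^2\le L/100 .$$

No other method improves on the number of measurements in Theorem 4.

**Theorem 6 (Lower bound).** Let $1\le r\le s/2$ be an integer dividing $L$. For every $A\in\mathbb R^{m\times n}$ and every decoder $Y\mapsto\hat X$ there is $X\in\mathcal S_{s,L}$ with $r(X)=r$ such that
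$$\frac{\|X-\hat X\|_F}{\sqrt L}\ge1\ \text{ if } m\le \frac s2,\qquad \frac{\|X-\hat X\|_F}{\sqrt L}\gtrsim\min\Big\{1,\sqrt{\frac{D}{mr}}\Big\}\ \text{ if } m\le cD .$$

Finally, the two sources of diversity can be combined. Fix a division of the $L$ signals into $K$ groups, $X=(X^{(1)},\dots,X^{(K)})$. Let $Y^{(g)}=\operatorname{sign}(A^{(g)}X^{(g)})$ with independent $m\times n$ Gaussian matrices $A^{(g)}$. Trimming now deletes the $k$ largest among all singular values of $Y^{(1)},\dots,Y^{(K)}$. Each group is back-projected with its own matrix, and $\mathbb H_s$ is applied to the resulting $n\times L$ matrix.

**Theorem 7 (Several matrices).** In this setting, with probability at least $1-e^{-D}$, the bounds (5) and (6) hold for all $X\in\mathcal S_{s,L}$ with $r(X)$ replaced by $L/\max_g\|X^{(g)}\|^2$. If $K=L$, the second term of (6) can be omitted.

**Remark 8.**

(i) For $r\le s/2$, Theorems 4 and 6 show that a small constant error requires, and is achieved with, $m$ of order $m_*(r)$. If also $r\le\Lambda$, then the error rate (5) is minimax optimal throughout $m_*(r)\le m\le cD$. For $r\gg\Lambda$ we claim optimality of the number of measurements only.

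(ii) Since $m_*\le2D$, Theorem 5 places the threshold of plain thresholding at $\sqrt{Dm_*}$. This is of order $s\sqrt\Lambda$ for all $\Lambda\le r\le s/2$. In part (b) the selected support is wrong, so rescaling or refitting on $\hat T$ cannot repair the estimate.

(iii) The factor $\sqrt\Lambda$ does not occur without quantization. By Gaussian isoperimetry and a union bound, with high probability every $A_U$ with $|U|\le2s$ is within Frobenius distance $C\sqrt D$ of some $A_0$ with $\|A_0^TA_0/m-\mathrm{Id}\|\lesssim\sqrt{s/m}$. Expanding $A_U^TA_U$ shows that $\mathbb H_s(A^TAX/m)$ has relative error $\lesssim\sqrt{m_*/m}+D/(m\sqrt r)$. For $r\ge\Lambda^2$, unquantized thresholding therefore needs only $O(s)$ measurements. The obstruction in the one-bit case is that about $s/2$ orthonormal signals can agree in $s/2$ of their bits. This gives $Y$ a large singular value, whose singular vector correlates with many wrong columns of $A$.

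(iv) A large stable rank is typical. In the experiments of [1], the signals are independent and uniform on the unit sphere of their support. Then $\|X\|\lesssim1+\sqrt{L/s}$ with high probability [20, Thm. 4.6.1], so $r(X)\gtrsim\min\{s,L\}$.

## 4 Proofs

Section 4.1 reduces the analysis to ensembles of bounded operator norm and proves a concentration lemma for their signs. Section 4.2 deduces Lemma 2. The upper bounds follow in Section 4.3 and the lower bounds in Section 4.4.

### 4.1 Properties of ensembles of bounded norm

Let $\mathcal X_N$ be the set of $X\in\mathbb R^{d\times N}$ with unit columns and $\|X\|\le2$. It is empty unless $N\le4d$.

**Lemma 9 (Partition).** The columns of any $X\in\mathbb R^{d\times L}$ with unit columns can be divided into at most $2\|X\|^2$ blocks, each of operator norm at most $2$.

*Proof.* By [17, Cor. 1.5], vectors with $\sum_lu_lu_l^T=\mathrm{Id}$ and $\|u_l\|_2\le\varepsilon$ can be divided, for any $q\ge1$, into $q$ parts $J$ with $\|\sum_{l\in J}u_lu_l^T\|\le(q^{-1/2}+\varepsilon)^2$. Adding short vectors shows that $\sum_lu_lu_l^T\preceq\mathrm{Id}$ suffices. Take $u_l=x_l/\|X\|$, $\varepsilon=1/\|X\|$ and $q=\lceil\|X\|^2\rceil$. ∎

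Within a block, the measurements of different signals concentrate as if they were independent.

**Lemma 10 (Bernstein inequality).** Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, and let $P_1,\dots,P_N$ be orthogonal projections with $\sum_lP_l\preceq p\,\mathrm{Id}$. Let $F_{il}$ be a function of $P_lg_i$, with $|F_{il}|\le\lambda$ and $\sum_{i,l}\mathsf EF_{il}^2\le v$. Then, for every $u>0$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_{i,l}(F_{il}-\mathsf EF_{il})\Big|\le2\sqrt{pvu}+2p\lambda u .$$

*Proof.* The Gaussian Brascamp–Lieb inequality [18, Thm. 3(i)] states that
$$\mathsf E\prod_lf_l(P_lg_i)\le\prod_l\big(\mathsf Ef_l(P_lg_i)^p\big)^{1/p}$$
for non-negative measurable $f_l$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it gives $\mathsf E\exp\big(t\sum_{i,l}(F_{il}-\mathsf EF_{il})\big)\le e^{pt^2v}$ whenever $p\lambda|t|\le1$. Apply Markov's inequality with $|t|=\min\{\sqrt{u/(pv)},1/(p\lambda)\}$. ∎

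The next lemma makes this uniform over $\mathcal X_N$ without a logarithmic loss. It allows an arbitrary shift $B$, which will be needed for (3).

**Lemma 11 (Uniform concentration of signs).** Fix $B\in\mathbb R^{m\times d}$ and $M\in\mathbb R^{m\times N}$ with $\|M\|_F\le1$. Let $G$ be an $m\times d$ Gaussian matrix and put
$$S(X)=\operatorname{sign}((B+G)X),\qquad \xi(X)=S(X)-\phi(BX).$$
If $H\ge dN$, then with probability at least $1-e^{-H}$,
$$\sup_{X\in\mathcal X_N}|\langle M,\xi(X)\rangle|\lesssim\sqrt H .$$

*Proof.* Note that $\mathsf E\xi(X)=0$. For $j\ge0$ and a large constant $C_1$, set
$$\eta_j=16^{-j},\qquad t_j=4^{-j},\qquad \lambda_j=2^{-j}H^{-1/2},\qquad u_j=C_1(j+1)H .$$

*Step 1: nets.* Define the pseudometric
$$\rho(X,X')=\sum_{i,l}M_{il}^2\,|\phi(BX)-\phi(BX')|_{il}.$$
We claim that there are sets $\mathcal N_j\subset\mathcal X_N$ with $\ln|\mathcal N_j|\lesssim(j+1)dN$ such that every $X\in\mathcal X_N$ has an approximation $X^j\in\mathcal N_j$ with
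$$\|X-X^j\|\le\eta_j,\qquad\rho(X,X^j)\le\eta_j .\tag{7}$$

By the volume bound, $\mathcal X_N$ splits into $(C/\eta_j)^{dN}$ cells of diameter at most $\eta_j$ in operator norm. To treat $\rho$, let $b_i$ be the rows of $B$. The sets
$$E_x=\{(i,t)\in[m]\times(-1,1):\langle b_i,x\rangle\ge\phi^{-1}(t)\},\qquad x\in\mathbb R^d,$$
form a class of VC dimension at most $d+1$. Hence, for any probability measure, they split into $(2/\eta_j)^{Cd}$ cells within which symmetric differences have measure at most $\eta_j/2$ [20, Thm. 8.3.18].

For each non-zero column $l$ of $M$, use the measure under which $i$ has probability proportional to $M_{il}^2$ and $t$ is independent and uniform. The measure of $E_x\triangle E_{x'}$ is then half the weighted mean of $|\phi(\langle b_i,x\rangle)-\phi(\langle b_i,x'\rangle)|$. Intersect these partitions, one for each column, with the first partition, and choose a point in each non-empty cell. This proves the claim.

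*Step 2: decomposition.* Let $M^j$ keep the entries of $M$ of modulus at most $\lambda_j$. The moduli of the entries of $M-M^0$ sum to at most $1/\lambda_0$, so $|\langle M-M^0,\xi(X)\rangle|\le2\sqrt H$. Telescoping entry by entry gives the finite expansion
$$\langle M^0,\xi(X)\rangle=\langle M^0,\xi(X^0)\rangle+\sum_{j\ge1}\langle M^j,\xi(X^j)-\xi(X^{j-1})\rangle+\sum_{j\ge0}\langle M^j-M^{j+1},\xi(X)-\xi(X^j)\rangle .\tag{8}$$
For fixed $X^0$, apply Lemma 10 to the projections onto its columns, with $p=4$. The first term is $\lesssim\sqrt H$ with probability at least $1-2e^{-u_0}$. We will bound the $j$-th term of each sum by $C(j+1)2^{-j}\sqrt H$.

*Step 3: the first sum.* Fix $j\ge1$ and put $\eta=2\eta_{j-1}$. Fix $Z,Z'\in\mathcal X_N$ with $\|Z-Z'\|\le\eta$ and $\rho(Z,Z')\le\eta$. With an independent $m\times N$ Gaussian matrix $\Gamma$ and $V=(Z-Z')/\eta$, define
$$S^*=\operatorname{sign}\big((B+G)Z+\eta\Gamma\big)=\operatorname{sign}\big(BZ+GZ'+\eta(GV+\Gamma)\big).$$
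The $(i,l)$ entry of $S^*-S(Z')$ depends only on the projection $P_l$ of the $i$-th row of $(G,\Gamma)$ onto the span of
$$w_l=(z_l',0)\qquad\text{and}\qquad w_l'=(v_l,e_l).$$
Since $\|V\|\le1$, the Gram matrix of $w_l,w_l'$ has determinant at least $1$ and trace at most $3$. Its eigenvalues are thus at least $1/3$, and
$$\sum_lP_l\preceq3\sum_l\big(w_lw_l^T+w_l'w_l'^T\big)\preceq3(4+2)\,\mathrm{Id}.$$
The same holds for $S^*-S(Z)$, with $Z$ in place of $Z'$ and $V=0$.

Next we bound the variances. If $\alpha$ is normal with variance at least $1/2$ and $\alpha'$ is independent of it, then $\mathsf P[|\alpha|\le|\alpha'|]\lesssim\mathsf E|\alpha'|$. Hence an entry of $S^*$ differs from that of $S(Z)$ with probability $\lesssim\eta$.

The same bound holds for $S(Z)$ and $\operatorname{sign}(BZ+GZ')$. This is trivial for $\eta>1$. Otherwise, with $g_i$ the rows of $G$, take
$$\alpha=(BZ)_{il}+\tfrac12\langle g_i,z_l+z_l'\rangle,\qquad\alpha'=\tfrac12\langle g_i,z_l-z_l'\rangle,$$
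which are independent because $z_l$ and $z_l'$ are unit vectors.

Finally, $\operatorname{sign}(BZ+GZ')$ and $S(Z')$ differ at $(i,l)$ with probability $\frac12|\phi(BZ)-\phi(BZ')|_{il}$. As $\rho(Z,Z')\le\eta$, Lemma 10 applies to both $\langle M^j,S^*-S(Z)\rangle$ and $\langle M^j,S^*-S(Z')\rangle$ with $p=18$, $\lambda=2\lambda_j$ and $v\lesssim\eta$. With probability at least $1-4e^{-u_j}$,
$$|\langle M^j,\xi(Z)-\xi(Z')\rangle|\lesssim\sqrt{\eta u_j}+\lambda_ju_j\lesssim(j+1)2^{-j}\sqrt H .$$
We require this for all such pairs in $\mathcal N_j\times\mathcal N_{j-1}$.

*Step 4: the second sum.* Let $R=|M^j-M^{j+1}|$ and let $\Omega$ be its support. On $\Omega$ we have $\lambda_{j+1}<R_{il}\le\lambda_j$, so
$$R_{il}\le M_{il}^2/\lambda_{j+1},\qquad|\Omega|\le4^{j+1}H .$$
Put $W(X)=\phi(BX)+\phi(GX)$. Then $S(X)=\operatorname{sign}W(X)$, and for fixed $X$ each entry of $W(X)$ is uniform on an interval of length $2$. If $S(X)$ and $S(X^j)$ differ in an entry, then in that entry $|W(X^j)|\le t_j$ or $|W(X)-W(X^j)|>t_j$. Thus, entrywise,
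$$|\xi(X)-\xi(X^j)|\le2\cdot 1_{\{|W(X^j)|\le t_j\}}+\frac3{t_j}|\phi(BX)-\phi(BX^j)|+\frac2{t_j}|G(X-X^j)| .$$
We pair each of the three terms with $R$.

For fixed $X^j$, the first pairing has mean at most $2t_j/\lambda_{j+1}$. By Lemma 10 with $p=4$, with probability at least $1-2e^{-u_j}$ it is
$$\lesssim t_j/\lambda_{j+1}+\sqrt{t_ju_j}+\lambda_ju_j\lesssim(j+1)2^{-j}\sqrt H .$$

By (7), the second pairing is at most $3\eta_j/(t_j\lambda_{j+1})=6\cdot2^{-j}\sqrt H$.

By (7) and Cauchy–Schwarz, the third pairing is at most $2\eta_jF(G)/t_j$, where
$$F(G)=\sup_{\|V\|\le1}\Big(\sum_{(i,l)\in\Omega}(GV)_{il}^2\Big)^{1/2}.$$
Let $G_l$ consist of the rows $i$ of $G$ with $(i,l)\in\Omega$. Then $\mathsf EF^2\le\sum_l\mathsf E\|G_l\|^2\lesssim|\Omega|+dN\lesssim4^jH$. Moreover, $F$ is 1-Lipschitz in the Frobenius norm. Gaussian concentration gives $F(G)\lesssim2^j\sqrt H$ with probability at least $1-e^{-u_j}$. The third pairing is then $\lesssim2^{-j}\sqrt H$ for all $X$.

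For $C_1$ large enough, the failure probabilities, summed over all $j$ and all net points and pairs, total at most $e^{-H}$. Summing the bounds in (8) completes the proof. ∎

### 4.2 Proof of Lemma 2

It suffices to obtain failure probability $Ce^{-h}$, since replacing $h$ by a constant multiple changes only $C_0$.

*Proof of (4).* Let $N\le4d\le8m$. The $m\times N$ matrices of rank at most $j$ and Frobenius norm one have a $\frac14$-net of size at most $36^{(m+N+1)j}$ [21, Lemma 3.1]. Differences of such matrices have rank at most $2j$, and $\|Y\|_{(2j)}\le\sqrt2\,\|Y\|_{(j)}$. So $\|Y\|_{(j)}$ is at most twice the maximum of $\langle M,Y\rangle$ over the net.

Apply Lemma 11 with $B=0$ and $H=C(mj+dN+h)$. Take a union bound over the net and over $j$ and $N$. With probability at least $1-e^{-h}$,
$$\|\operatorname{sign}(AX)\|_{(j)}^2\lesssim dN+mj+h\qquad\text{for all }j,\ N\text{ and }X\in\mathcal X_N .$$
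The formula $\|Y\|_{(j)}^2=\max_\Pi\|\Pi Y\|_F^2$ shows that $\|\cdot\|_{(j)}^2$ is subadditive over blocks of columns. Summing over the blocks of Lemma 9 gives (4).

*Construction of $A_0$.* Let $\mathcal G$ be the compact set of $m\times d$ matrices $B_0$ with
$$\|B_0\|\le C\sqrt m,\qquad\sup_{\|x\|_2=1}\Big\|B_0^T\phi(B_0x)-\frac m{\sqrt\pi}x\Big\|_2\le C\sqrt{md}.\tag{9}$$
We check that $\mathcal G$ has Gaussian measure at least $1/2$ for large $C$. The first condition is standard. For the second, let $b$ be a standard Gaussian vector and let $x,z$ be unit vectors. Integration by parts gives
$$\mathsf E\,\phi(\langle b,x\rangle)\langle b,z\rangle=\mathsf E\phi'(g)\,\langle x,z\rangle=\langle x,z\rangle/\sqrt\pi .$$
The variables $\phi(\langle b,x\rangle)\langle b,z\rangle$ have subexponential norm $\lesssim1$, and their increments have subexponential norm $\lesssim\|x-x'\|_2+\|z-z'\|_2$. Chain along $2^{-j}$-nets of the pairs $(x,z)$ and use Bernstein's inequality at each level. With probability at least $3/4$, the supremum in (9) is
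$$\lesssim\sum_{j\ge0}2^{-j}\big(\sqrt{m(j+1)d}+(j+1)d\big)\lesssim\sqrt{md}.$$

Regularity is a property of $A$ alone, so we may realize $A$ as $(B+G)/\sqrt2$ with independent Gaussian matrices $B,G$. Let $B_0$ be a point of $\mathcal G$ nearest to $B$, chosen as a function of $B$, and define $G_0$ likewise. Gaussian isoperimetry [22, Ch. 1] gives
$$\|B-B_0\|_F\le\sqrt{2h},\qquad\|G-G_0\|_F\le\sqrt{2h}$$
with probability at least $1-2e^{-h}$. Then $A_0=(B_0+G_0)/\sqrt2$ satisfies (2).

*Proof of (3).* We have $Y=\operatorname{sign}((B+G)X)$ and
$$\theta A_0^TY-X=\frac{\sqrt\pi}{2m}\Big[\Big(B_0^TY-\frac m{\sqrt\pi}X\Big)+\Big(G_0^TY-\frac m{\sqrt\pi}X\Big)\Big].$$
By symmetry it suffices to treat the first summand. It equals
$$B_0^T\big(Y-\phi(BX)\big)+B_0^T\big(\phi(BX)-\phi(B_0X)\big)+\Big(B_0^T\phi(B_0X)-\frac m{\sqrt\pi}X\Big).\tag{10}$$
By (9), the last term has squared Frobenius norm $\lesssim mdL$. Since $\phi$ is 1-Lipschitz, that of the middle term is $\lesssim m\|(B-B_0)X\|_F^2\lesssim mh\|X\|^2$.

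For the first term, condition on $B$ and let $P$ project onto the range of $B_0$. The $m\times N$ matrices with $PM=M$ form a space of dimension at most $dN$, whose unit sphere has a $\frac12$-net of size at most $5^{dN}$. Apply Lemma 11 with $H=C(dN+h)$ and take a union bound over the net and over $N$. With probability at least $1-e^{-h}$,
$$\|P(Y-\phi(BX))\|_F^2\lesssim dN+h\qquad\text{for all }N\text{ and }X\in\mathcal X_N .$$
By Lemma 9, for a general $X$ with unit columns the same quantity is $\lesssim dL+h\|X\|^2$. Since $B_0^T=B_0^TP$, the first term of (10) has squared norm $\lesssim m(dL+h\|X\|^2)$. This proves (3). ∎

### 4.3 Proofs of Theorems 4, 5(a) and 7

Let $d=\min\{2s,n\}$. There are at most $\binom ns^2\le e^{2D}$ sets $U\subset[n]$ of size $d$. As in [1, 4], we use that
$$\|X-\mathbb H_s(Z)\|_F\le2\|Z_U-X_U\|_F\tag{11}$$
whenever $U$ contains the supports of $X$ and $\mathbb H_s(Z)$. Indeed, on $U$ the matrix $\mathbb H_s(Z)$ is at least as close to $Z$ as $X$ is.

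*Proof of Theorems 4 and 5(a).* By Lemma 2, with probability at least $1-e^{-D}$ all $A_U$ with $|U|=d$ are $3D$-regular. We work on this event. Let $X\in\mathcal S_{s,L}$, $r=r(X)$ and $m_*=m_*(r)$, so that $sL+D\|X\|^2=Lm_*$.

For any $\tilde Y\in\mathbb R^{m\times L}$, choose $U$ as in (11) for $Z=\theta A^T\tilde Y$. With the matrix $A_0$ belonging to $A_U$,
$$\theta A_U^T\tilde Y-X_U=(\theta A_0^TY-X_U)+\theta A_0^T(\tilde Y-Y)+\theta(A_U-A_0)^T\tilde Y .$$
Hence (2), (3) and (11) give
$$m\,\|X-\mathbb H_s(\theta A^T\tilde Y)\|_F^2\lesssim Lm_*+\|Y-\tilde Y\|_F^2+\frac Dm\|\tilde Y\|^2,\tag{12}$$
while (4) gives
$$\|Y\|_{(j)}^2\lesssim Lm_*+mjL/r\qquad\text{for all }j.\tag{13}$$

Taking $\tilde Y=Y$ and $j=1$ bounds the right side of (12) by $CLm_*(1+D/m)$. This is (6).

For Theorem 4, let $Y'$ be the observed matrix, so that $\|Y-Y'\|_F^2\le4\beta mL$. Take $\tilde Y=\mathbb T_k(Y')$. Since $mk\le D<m(k+1)$, inequality (13) yields
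$$\|Y-\tilde Y\|_F\le\|Y-Y'\|_F+\|Y'\|_{(k)}\le2\|Y-Y'\|_F+\|Y\|_{(k)}\lesssim\sqrt{\beta mL+Lm_*}$$
and
$$\frac Dm\|\tilde Y\|^2\le\frac{D}{m(k+1)}\|Y'\|_{(k+1)}^2\lesssim\beta mL+Lm_*+\frac{DL}r\lesssim\beta mL+Lm_* .$$
Inserting both bounds into (12) proves the theorem. ∎

*Proof of Theorem 7.* Let $L_g$ be the size of group $g$. For fixed $U$, let $h_g$ be the least integer $h\ge d$ for which $A^{(g)}_U$ is $h$-regular. The $h_g$ are independent, and Lemma 2 implies $\mathsf Ee^{h_g/2}\le e^{2d}$. For $p>0$, Jensen's inequality gives
$$\mathsf E\exp\Big(\frac1{2p}\sum_gh_g\min\{L_g,p\}\Big)\le e^{2dL/p}.$$
So the sum exceeds $6dL+6pD$ with probability at most $e^{-dL/p-3D}$. Take a union bound over $U$ and over $p=2^{-j}L$, $j\ge0$. The sum is increasing in $p$ and constant for $p\ge L$. Therefore, with probability at least $1-e^{-D}$,
$$\sum_gh_g\min\{L_g,p\}\lesssim sL+pD\qquad\text{for all }U\text{ and all }p>0.\tag{14}$$

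Let $Y$ and $\tilde Y$ now be the block diagonal matrices with blocks $Y^{(g)}$ and $\tilde Y^{(g)}$, where the latter are the trimmed or untrimmed blocks. Put $r=L/\max_g\|X^{(g)}\|^2$. We have $\|X^{(g)}\|^2\le L_g$ and $\|\tilde Y^{(g)}\|^2\le mL_g$, so (14) gives
$$\sum_gh_g\|X^{(g)}\|^2\lesssim Lm_*(r),\qquad\frac1m\sum_gh_g\|\tilde Y^{(g)}\|^2\lesssim sL+\frac Dm\|\tilde Y\|^2 .$$
Applying (2) and (3) in each group and summing, we obtain the bound (12) again. Similarly, (13) follows from (4) and the identity $\|Y\|_{(j)}^2=\max_{\sum j_g=j}\sum_g\|Y^{(g)}\|_{(j_g)}^2$. The rest of the previous proof is unchanged.

If $K=L$, then $r=L$ and $\|Y\|^2=m$. The right side of (12) with $\tilde Y=Y$ is then at most $2Lm_*(L)$. ∎

### 4.4 Proofs of Theorems 5(b) and 6

*Proof of Theorem 5(b).* Since $s\le m\le\sqrt2\,cD$, choosing $c$ small makes $\Lambda=D/s$ as large as we wish. Let $A_j$ denote the $j$-th column of $A$. We construct $X$ from the first $\lceil n/2\rceil$ columns of $A$ only, with support contained in a set $T$ of these indices.

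For any such $X$, let $w$ be a leading left singular vector of $Y$. The variables $\langle A_j,w\rangle$ with $j>\lceil n/2\rceil$ are iid standard normal. The expected number of them exceeding $\sqrt\Lambda$ is $\gtrsim se^{\Lambda/2}/\sqrt\Lambda$, hence at least $2s$. By Chernoff's bound, with probability at least $1-e^{-s/4}$ there are $s$ such indices. The corresponding rows of $A^TY$ have squared norm at least $\Lambda\|Y\|^2$, and so does every selected row. Consequently,
$$|T\cap\hat T|\le\frac{\|A_T^TY\|_F^2}{\Lambda\|Y\|^2}.\tag{15}$$
It remains to make $\|Y\|$ large.

*Case 1: $r\ge\Lambda$.* Here $m^2\le2c^2sD$. Let $T=[s]$ and $L=\lceil s/2\rceil$, and let $A'$ consist of the first $\lfloor s/2\rfloor$ rows of $A_T$. Let the columns of $Q\in\mathbb R^{s\times L}$ be an orthonormal basis of $\ker A'$, and let $v\perp\ker A'$ solve $A'v=\mathbf 1$. Put
$$X_T=(Q+v\mathbf 1^T)\big(\mathrm{Id}+\|v\|_2^2\,\mathbf 1\mathbf 1^T\big)^{-1/2}.$$
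This matrix has orthonormal columns, and $A'X_T$ is a positive multiple of the all-ones matrix. Hence $\|Y\|^2\ge\lfloor s/2\rfloor L\ge sL/3$.

With probability at least $1-e^{-m/2}$ we have $\|A_T\|\le3\sqrt m$, so $\|A_T^TY\|_F^2\le9m^2L$. The rows of $X$ have norm at most one, and (15) gives
$$\|X_{\hat T}\|_F^2\le|T\cap\hat T|\le27m^2/D\le108c^2L .$$

*Case 2: $r<\Lambda$.* Here $m^2\le2c^2D^2/r$. Put
$$L=r,\qquad s'=\lfloor s/r\rfloor,\qquad u=\mathbf 1/\sqrt m,\qquad\tau=\sqrt\Lambda/100 .$$
By Chernoff's bound again, with probability at least $1-e^{-s/4}$ at least $s$ indices $j\le\lceil n/2\rceil$ satisfy $\langle A_j,u\rangle\in[\tau,2\tau]$. Let $T$ consist of the first $rs'$ of them. Divide $T$ into $r$ consecutive blocks of size $s'$, and let $x_l$ be the normalized indicator of the $l$-th block. Then
$$\langle Ax_l,u\rangle\ge\mu:=\tau\sqrt{s'},\qquad\mu^2\gtrsim D/r\ge s .$$

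The set $T$ depends only on $A^Tu$. We may thus write $(\mathrm{Id}-uu^T)A_T=(\mathrm{Id}-uu^T)G$ with a Gaussian matrix $G$ independent of $A^Tu$. It follows that
$$Ax_l=\gamma_l+\big(\langle Ax_l,u\rangle-\langle\gamma_l,u\rangle\big)u$$
with standard Gaussian vectors $\gamma_l\in\mathbb R^m$. With probability at least $1-e^{-\mu^2/8}$ we have $\langle\gamma_l,u\rangle\le\mu/2$. In that case the $l$-th column of $Y$ satisfies
$$\langle u,y_l\rangle\ge\langle u,\operatorname{sign}(\gamma_l+\mu u/2)\rangle .$$
The right side has mean $\sqrt m\,\phi(\mu/(2\sqrt m))\gtrsim\min\{\mu,\sqrt m\}\gtrsim\sqrt s$. By Hoeffding's inequality, it exceeds half its mean with probability at least $1-e^{-c's}$.

Take a union bound over $l\le r\le s$. With probability at least $1-Ce^{-c''s}$ we have $\|G\|\le3\sqrt m$ and
$$\|Y\|^2\ge\|Y^Tu\|_2^2\gtrsim\min\{D,mr\}.$$
Splitting $A_T$ along $u$ and $u^\perp$ gives $\|A_T^TY\|_F\le2\tau\sqrt s\,\|Y\|+3m\sqrt r$. The non-zero rows of $X$ have squared norm $1/s'\le2L/s$, so (15) yields
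$$\frac{\|X_{\hat T}\|_F^2}{L}\le\frac{2|T\cap\hat T|}{s}\le\frac{16}{10^4}+C\Big(\frac{m^2r}{D^2}+\frac mD\Big)\le\frac{16}{10^4}+C(2c^2+2c).$$
In both cases the claim follows for small $c$. ∎

*Proof of Theorem 6.* Repeating every column $L/r$ times preserves the stable rank and relative distances. It therefore suffices to find two distant ensembles with $r$ orthonormal columns and equal measurements.

If $m\le s/2$, choose the columns of $X$ orthonormal in the kernel of $A_{[s]}$. Then $X$ and $-X$ have the same measurements, and the decoder has relative error at least $1$ on one of them.

If $m\le cD$, put
$$t=\min\{r,\lfloor cD/m\rfloor\},\qquad s'=\lfloor s/(2t)\rfloor,\qquad N=ts'\in[s/4,s/2],\qquad q=\lfloor n/s\rfloor .$$
Fix $r-t$ columns to be distinct standard basis vectors. From the remaining coordinates form $N$ disjoint buckets of size $q$, and assign $s'$ buckets to each of the other $t$ columns. In each of its buckets, such a column has exactly one non-zero entry, equal to $\pm1/\sqrt{s'}$.

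These ensembles lie in $\mathcal S_{s,r}$ and have orthonormal columns. They correspond to words of length $N$ over an alphabet of size $2q$. The Gilbert–Varshamov bound provides at least $(2q)^{N/6}\ge e^{c'D}$ words at mutual Hamming distance at least $N/4$, where $c'$ does not depend on $c$.

Only $t$ columns vary, so there are at most $2^{mt}\le2^{cD}$ measurement outcomes. For $c\le c'$, two of the chosen ensembles have the same measurements. Their squared distance is at least $(N/4)(2/s')=t/2$. On one of them, the squared relative error is at least $t/(8r)\gtrsim\min\{1,D/(mr)\}$. ∎

## 5 Conclusion

Uniform one-bit recovery from $O(s)$ measurements per signal does not require independent matrices. One matrix suffices for ensembles of stable rank at least $\ln(en/s)$. Quantization can, however, create large singular values in the sign matrix. They cost plain hard-thresholding a factor $\sqrt{\ln(en/s)}$, and trimming removes this loss.

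Two questions remain open. For stable rank much larger than $\ln(en/s)$, we do not know whether iterating the trimmed step, in the spirit of [6], improves the term $\sqrt{s/m}$ to about $s/m$. Also, our proofs rely on Gaussian structure, and it would be useful to have similar results for structured random matrices.
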